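# MULTI LEVEL SINGLE LINKAGE WITHOUT THE LOGARITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Multi Level Single Linkage is known to start finitely many local searches, with probability 1, if each point of a uniform sample of size $K$ is compared with the points in a ball that holds $\sigma\log K$ of them on average, $\sigma>4$. We replace this common critical distance by a local one. Let the objective function be twice continuously differentiable on a convex body in $\mathbb R^n$, with finitely many stationary points, and keep the usual tolerance around these points. Then the method starts finitely many searches and finds all interior local minima, for every dense sequence of sample points. For a uniform sample, the expected number of neighbours with which an interior point is compared tends to $2n+1$. Away from the boundary, this constant is optimal among all critical distances computed from the locations of the sample points.

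## 1. INTRODUCTION

Consider the global optimization problem

$$\min_{x\in S} f(x), \tag{1}$$

where $S\subset\mathbb R^n$ is compact and convex and $f$ is smooth. Multi Level Single Linkage [Rinnooy Kan & Timmer 1985b] draws $N$ uniform points per iteration, so that the sample has size $K=kN$ in iteration $k$. A local search procedure $P$ is applied to the sample points that have no better sample point within a critical distance $r_k$. Write $m$ for Lebesgue measure, $B(x,r)$ for a closed Euclidean ball, and $\mu(r)=m(B(0,r))/m(S)$. The critical distance is given by

$$K\mu(r_k)=\sigma\log K. \tag{2}$$

Points near the boundary, or within a tolerance $\upsilon$ of a known stationary point, are not used as starting points. Theorem 1 of that paper shows that for $\sigma>4$ the total number of searches is finite with probability 1. Its Theorem 2 shows that the local minima are nevertheless found. The size of the critical ball is the price of finiteness, since a minimum stays hidden while the ball reaches into a lower region nearby.

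For random samples, later work has kept the order of (2). This is so for the weaker assumptions of [Locatelli 1998] and for the one-pass methods of [Locatelli & Schoen 1996, 1999]. It is also so for the parallel and noisy versions of [Larson & Wild 2018] and [Jaiswal & Larson 2024]. In [Schoen 1998] and [Kucherenko & Sytsko 2005] the random sample is replaced by evenly spread deterministic points. Neighbourhoods that depend on the sample are used in [Törn & Viitanen 1992], [Ali & Storey 1994] and [Endres et al. 2018]. We know of no finiteness theorem for a uniform sample in which the critical ball holds $o(\log K)$ points.

A common critical distance has to suit the worst sampled spot in $S$. We let each point enlarge its own ball only until the sample points in it surround the centre. Two earlier ideas enter here. The smallest set of nearest neighbours whose convex hull contains a point was used for regression by [Gupta et al. 2008], who derived its mean size $2n+1$ from the formula of [Wendel 1962]. That a point surrounded by worse points has a small gradient is the basic estimate of direct search [Kolda et al. 2003]. Our contribution is that such a neighbourhood, with a vanishing margin, suffices for finiteness, and that nothing smaller does.

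In Section 2 we show that the method starts finitely many searches and finds all interior local minima for every dense sample, whether random, deterministic or adaptive. For a uniform sample we bound the expected number of searches explicitly. We also show that a well of fixed shape and relative measure $p$ is found with $O(1/p)$ points, whereas (2) can need order $p^{-1}\log(1/p)$ points before it starts a search there.

In Section 3 we prove that $\sigma\log K$ has been replaced by $2n+1$ in the limit, at interior points of a uniform sample. We also prove that no rule based on the locations of the sample points does better away from the boundary. Both results concern the method with the tolerance $\upsilon$. Without it, and for nondegenerate stationary points in dimension $n\ge2$, the number of neighbours must tend to infinity, but may do so arbitrarily slowly.

Section 4 gives an implementation in linear expected time for a uniform sample from a box of fixed dimension. Section 5 contains concluding remarks.

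## 2. MULTI LEVEL METHODS WITH A LOCAL CRITICAL DISTANCE

Throughout, $S$ is compact and convex, with nonempty interior and diameter $D$. The function $f$ is twice continuously differentiable on a neighbourhood of $S$ and has a finite number $w$ of stationary points in $S$. Fix $L>0$ such that

$$|f(y)-f(x)-\nabla f(x)^{T}(y-x)|\le \tfrac12L\|y-x\|^2\qquad(x,y\in S). \tag{3}$$

The sample in iteration $k$ consists of the first $K=kN$ terms of a sequence of distinct points $x_1,x_2,\dots$ in $S$. We call it *dense* if the sequence is dense in $S$, and *uniform* if the points are independent and uniformly distributed. A uniform sample is dense with probability 1.

Let $X^*$ be the set of stationary points found so far. Let $Y_\upsilon$ be the set of points at distance less than $\upsilon$ from a stationary point, and $X^*_\upsilon$ the set of points at distance less than $\upsilon$ from $X^*$. Following [Rinnooy Kan & Timmer 1985a, b], we take $\upsilon>0$ so small that nearby stationary points are recognized:

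**(R)** The stationary points are at least $2\upsilon$ apart, and a search started at distance less than $\upsilon$ from one of them adds it to $X^*$.

If $f$ were linear, any point in the interior of the convex hull of its neighbours would have a better neighbour. To allow for curvature we ask for a margin. Let $\theta:(0,D]\to(0,\frac12]$ be continuous and nondecreasing, with $\psi(r)=r/\theta(r)$ strictly increasing, and with $\theta(r)\to0$ and $\psi(r)\to0$ as $r\to0$. An example, which needs no knowledge of $f$, is

$$\theta(r)=\frac1{2+\log(D/r)}. \tag{4}$$

Put $Q(x,a)=\{y:\|y-x\|_1\le a\}$, and let $C_k(x,r)$ be the convex hull of the sample points in $B(x,r)$. The *local critical distance* of a sample point $x$ is

$$\rho_k(x)=\min\{r\in(0,D] : Q(x,r\theta(r))\subset C_k(x,r)\}, \tag{5}$$

with $\rho_k(x)=\infty$ if there is no such $r$. The hull changes only at distances from $x$ to other sample points, and $r\theta(r)$ is increasing. Hence the minimum, if finite, is attained at such a distance. The inclusion can be checked by $2n$ linear programs, one for each vertex of $Q$. Note that $\rho_k(x)$ does not increase with $k$.

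A sample point $x$ *passes the test* if its critical distance is finite and no sample point $z$ within that distance has $f(z)<f(x)$.

**Local Multi Level Single Linkage** (iteration $k$)

*Step 1.* Add $N$ points to the sample and determine the critical distances (5).

*Step 2.* Consider the sample points in turn. Apply $P$ to $x$ if $x$ passes the test, $x\notin X_\upsilon^*$, and $x$ has not been a starting point before. Update $X^*$ after each search.

No boundary strip needs to be excluded. We begin the analysis with a covering estimate. Let $B\subset S$ be a ball of radius $R$, and let $0<t\le R$. For $l$ independent uniform points,

$$\Pr(\text{some ball of radius } t \text{ in } B \text{ contains none of them})\le (4R/t)^n e^{-l\mu(t/2)}. \tag{6}$$

Indeed, the possible centres have a $t/2$-net of at most $(1+4(R-t)/t)^n$ points. Each ball of radius $t$ in $B$ contains the ball of radius $t/2$ around a point of this net.

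**LEMMA 1.** *Let $x$ be a sample point with $B(x,r)\subset S$. If every ball of radius $r/4$ in $B(x,r)$ contains a sample point, then $\rho_k(x)\le r$. For a uniform sample, given $x_1=x$,*

$$\Pr(\rho_k(x)>r)\le16^n\exp(-8^{-n}(K-1)\mu(r)).$$

**PROOF.** For each unit vector $u$, a sample point $y$ in $B(x+\frac34ru,\frac14r)$ satisfies $u^T(y-x)\ge r/2$. Hence $C_k(x,r)\supset B(x,r/2)\supset Q(x,r\theta(r))$. Now apply (6). □

The next lemma shows that a nonstationary point passes the test only if there is a hole in the sample whose size does not depend on $k$. For $x\in S$ with $g=\|\nabla f(x)\|_\infty>0$, define $s$ and $a(x)$ by

$$\psi(s)=\min\{2g/L,\ \psi(D)\},\qquad a(x)=s\,\theta(s).$$

Let $v$ be the first of the signed coordinate vectors $\pm e_j$ with $\nabla f(x)^Tv=-g$, and put

$$\Delta(x)=Q\big(x+\tfrac12a(x)v,\ \tfrac14a(x)\big).$$

This set does not depend on the other sample points.

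**LEMMA 2.** *If a nonstationary sample point $x$ passes the test in iteration $k$, then $\Delta(x)\subset S$, and $\Delta(x)$ contains none of $x_1,\dots,x_K$.*

**PROOF.** Write $r=\rho_k(x)$ and $a=a(x)$. Every sample point $y\in B(x,r)$ has $f(y)\ge f(x)$, so (3) gives

$$\nabla f(x)^T(y-x)\ge-\tfrac12Lr^2.$$

This inequality is affine in $y$, so it holds on $C_k(x,r)$, and in particular at $y=x+r\theta(r)v$. Thus $gr\theta(r)\le\frac12Lr^2$, that is, $\psi(r)\ge2g/L$. It follows that $r\ge s$ and

$$\Delta(x)\subset Q(x,a)\subset C_k(x,r)\subset S\cap B(x,r).$$

We have $\frac12La=\frac12L\psi(s)\theta(s)^2\le g/4$. For $y\in\Delta(x)$ we also have $\nabla f(x)^T(y-x)\le-ga/4$ and $\|y-x\|\le3a/4$. By (3),

$$f(y)-f(x)\le-\tfrac14ga+\tfrac9{64}ga<0.$$

Since $x$ passes the test, $y$ is not a sample point. □

**THEOREM 1.** *Assume (R).*

*(a) For every dense sample, Local Multi Level Single Linkage starts finitely many local searches.*

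*(b) For a uniform sample, the expected total number of searches is at most*

$$w+2^n\,n!\int_{S\setminus Y_\upsilon}a(x)^{-n}\,dx<\infty. \tag{7}$$

*In particular, the probability of a search in iteration $k$ tends to 0.*

*(c) For a uniform sample, the expected number of searches started outside $Y_\upsilon$ from iteration $k$ onwards decreases exponentially in $k$.*

**PROOF.** By (R), at most $w$ searches start in $Y_\upsilon$. On the compact set $S\setminus Y_\upsilon$ the function $a$ is continuous and positive, so it is at least some $a_0>0$. By Lemma 2, a search from this set requires a ball of radius $a_0/(4\sqrt n)$ in $S$ without sample points. For a dense sample there is no such ball after finitely many iterations. This proves (a).

Put

$$q(x)=\frac{m(\Delta(x))}{m(S)}=\frac{a(x)^n}{2^n\,n!\,m(S)}.$$

If $x_i\notin Y_\upsilon$ is ever a starting point, then $\Delta(x_i)\subset S$ and $\Delta(x_i)$ contains none of $x_1,\dots,x_{i-1}$. Given $x_i=x$ with $\Delta(x)\subset S$, this has probability $(1-q(x))^{i-1}$. Summing over $i$ gives $1/q(x)$, and integrating with respect to $dx/m(S)$ gives (7).

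Finally, let $q_0\in(0,1)$ be a lower bound for $q$ on $S\setminus Y_\upsilon$. By the same argument, the probability that $x_i$ lies outside $Y_\upsilon$ and is a starting point in iteration $k$ or later is at most $(1-q_0)^{\max(i,K)-1}$. The sum over $i$ is at most $(K+1/q_0)(1-q_0)^{K-1}$. □

The bound (7) can depend very mildly on the tolerance. Suppose that all stationary points are nondegenerate, that $\theta$ is given by (4), and that $x$ is at distance $t$ from the nearest stationary point. Then $\psi(s)$ is at least a constant times $t$. Since $\psi(s)=O(\sqrt s)$, we get $1/\theta(s)=O(2+\log(D/t))$. From $a=\psi(s)\theta(s)^2$ it follows that (7) is $O(\log^{2n+1}(1/\upsilon))$ as $\upsilon\to0$.

We next consider how soon a minimum is found. A local minimum $x^*$ has a *well* of radius $R$ and shape $\beta\in(0,1)$ if the following conditions hold:

- $B(x^*,2R)\subset S$;
- $P$ finds $x^*$ from every point of $B(x^*,R)$;
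- all values of $f$ on $B(x^*,\beta R)$ are smaller than all its values on the shell $R\le\|y-x^*\|\le2R$.

**THEOREM 2.** *Assume (R). For every dense sample, each local minimum in the interior of $S$ is found after finitely many iterations.*

*Suppose that $x^*$ has a well of radius $R$ and shape $\beta$, and that no other stationary point lies within distance $R+\upsilon$ of it. Put $p=\mu(R)$. For a uniform sample, the probability that $x^*$ has not been found by the end of iteration $k$ is at most*

$$\exp(-\beta^nKp)+32^n\exp(-8^{-n}Kp).$$

**PROOF.** Suppose that there is a sample point in $B(x^*,\beta R)$ and in every ball of radius $R/4$ in $B(x^*,2R)$. Let $x$ be a best sample point in $B(x^*,2R)$. Then $x\in B(x^*,R)$, and Lemma 1 gives $\rho_k(x)\le R$. Hence $x$ passes the test. If $x\in X^*_\upsilon$, then $x^*\in X^*$ already. Otherwise $P$ is applied to $x$ in iteration $k$ at the latest, and finds $x^*$. The probability bound now follows from (6).

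An interior local minimum is an isolated stationary point, and so it is a strict local minimum. By (R) and continuity, it has a well of radius $R$ for every sufficiently small $R<\upsilon$, with some $\beta$. A dense sample eventually satisfies the conditions above. □

For fixed $n$ and $\beta$, therefore, $O(1/p)$ points suffice, whatever $f$ does away from the well. This is the order needed merely to sample a point in the well. The distance (2) does not achieve it, as a small well on a slope shows.

Let 0 be interior to $S$. Let $\varphi$ be a smooth function with finitely many stationary points such that $\varphi(y)=\|y\|^2$ for $\|y\|\le2$ and $\varphi(y)=e_1^Ty$ for $\|y\|\ge3$. Put $f_R(y)=R\varphi(y/R)$. For a strictly descent procedure $P$, the origin has a well of radius $R$ and shape $\frac12$. Theorem 2 applies to it when $\upsilon$ is small relative to $R$.

**PROPOSITION 1.** *For every $\sigma>0$ there is a $c>0$ with the following property. Apply Multi Level Single Linkage with (2) and a uniform sample to $f_R$, and put $p=\mu(R)$. The probability that it starts a search in $B(0,3R)$ while $K\le cp^{-1}\log(1/p)$ tends to 0 as $R\to0$.*

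**PROOF.** Choose $A\ge3$ with $\varphi\ge-A$ on $B(0,3)$. Put $t_j=r_{2^{j+1}}$ and $B_j=B(-\frac12t_je_1,\frac14t_j)$. For large $j$, the probability that the first $2^jN$ points miss $B_j$ is at most $(2^{j+1}N)^{-\sigma4^{-n}/2}$, which is summable. Given $\varepsilon>0$, there is thus a large $j_0$, independent of $R$, such that with probability at least $1-\varepsilon$ none of these misses occurs for $j\ge j_0$.

On this event, let $2^j\le k<2^{j+1}$ with $j\ge j_0$, and suppose that $r_{2k}\ge5AR$. Then $r_k\ge t_j\ge5AR$. For a sample point $z\in B_j$ and any $x\in B(0,3R)$,

$$f_R(z)\le-\tfrac14t_j<-AR\le f_R(x),\qquad \|z-x\|\le\tfrac34t_j+3R\le r_k.$$

So $x$ fails the test. For small $p$, the condition $r_{2k}\ge5AR$ holds whenever $k\ge2^{j_0}$ and $K\le cp^{-1}\log(1/p)$, where $c=\frac12\sigma(5A)^{-n}$. Finally, the first $2^{j_0}N$ points miss $B(0,3R)$ with probability tending to 1. □

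## 3. THE SMALLEST CRITICAL DISTANCE

We first determine the size of the ball given by (5). Let $\nu_k(x)$ be the number of other sample points within distance $\rho_k(x)$ of $x$, and put $V_k(x)=K\mu(\min\{\rho_k(x),D\})$. The quantity $V_k(x)$ corresponds to $\sigma\log K$ in (2).

For the lower bound we also need the set $U_k(x)$ of unit vectors $u$ such that $u^T(y-x)\ge0$ for all sample points $y$ with $\|y-x\|<\rho_k(x)$. Let $\omega_k(x)$ be the fraction of the unit sphere that it occupies.

We use the following theorem of [Wendel 1962]: $l$ independent uniform points on the unit sphere of $\mathbb R^n$ lie in a common hemisphere with probability

$$2^{-(l-1)}\sum_{j=0}^{n-1}\binom{l-1}j. \tag{8}$$

The mean $2n+1$ below is that of [Gupta et al. 2008]. What has to be checked is that the margin does not alter it.

**THEOREM 3.** *Let the sample be uniform, and condition on $x_1=x$, an interior point of $S$. Then $\nu_k(x)$ converges in distribution to $1+T$, where $T$ is the number of tosses of a fair coin needed to obtain $n$ heads. Moreover,*

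$$\lim_{k\to\infty}E\,\nu_k(x)=\lim_{k\to\infty}E\,V_k(x)=2n+1,$$

*and*

$$\lim_{\eta\to0}\ \limsup_{k\to\infty}\ \Pr(\omega_k(x)<\eta)=0. \tag{9}$$

**PROOF.** Define $h$ by $K\mu(h)=1$, and let $y_1,y_2,\dots$ be the other sample points in order of distance from $x$. Inside any ball around $x$ contained in $S$, their directions are independent and uniform, and the values $\mu(\|y_j-x\|)$ are uniform order statistics. Hence, in finite-dimensional distributions,

$$\big((y_j-x)/h\big)_{j\ge1}\to\big(G_j^{1/n}u_j\big)_{j\ge1}. \tag{10}$$

Here the $G_j$ are the partial sums of independent exponential variables with mean 1, and the $u_j$ are uniform unit vectors, independent of each other and of the $G_j$. By Skorokhod's representation theorem we may assume that (10) holds almost surely.

Almost surely, for every $l$, either $u_1,\dots,u_l$ lie in an open half-space through 0, or 0 is interior to their convex hull. Let $M$ be the first $l$ for which the second case occurs. By (8), $M$ is distributed as $1+T$, so $EM=2n+1$.

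Both cases persist under positive rescaling and small perturbations of the vectors. For large $k$, therefore, $y_1,\dots,y_{M-1}$ lie in an open half-space through $x$, and the inclusion in (5) fails for $r<\|y_M-x\|$. At $r=\|y_M-x\|$, the hull contains $B(x,br)$ for a random $b>0$ that does not depend on $k$. Since $\theta(r)\to0$, eventually $\rho_k(x)=\|y_M-x\|$.

Consequently $\nu_k(x)\to M$, $V_k(x)\to G_M$ and $\liminf\omega_k(x)>0$ almost surely. The last fact gives (9). By independence, $EG_M=EM$.

It remains to prove uniform integrability. Let $\delta$ be the distance from $x$ to the boundary. For $t=K\mu(r)$ with $r<D$, apply Lemma 1 with radius $r\delta/D$. For $K\ge2$ this gives

$$\Pr(V_k(x)>t)\le16^n\exp\big(-\tfrac12(\delta/8D)^nt\big).$$

For larger $t$ the probability is 0. If $\nu_k(x)\ge l$, then either $V_k(x)>l/8$, or the ball around $x$ of relative measure $l/(8K)$ contains at least $l$ other points. The latter has probability at most $(l/8)^l/l!\le(e/8)^l$. So both variables have exponential tails, uniformly in $k$. □

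We now compare (5) with all its competitors. A *rule* assigns to each sample point $x$ in iteration $k$ a critical distance $d_k(x)\in[0,\infty]$. This may be any measurable function of $x$, of $x_1,\dots,x_K$ and of independent random numbers, but it may not depend on $f$. The method is run with $d_k$ in place of $\rho_k$.

Examples are (2), the distance to a prescribed number of nearest neighbours, and the longest Delaunay edge at $x$. A boundary strip is excluded by putting $d_k=\infty$ there.

Let $I$ be uniform on $\{1,\dots,K\}$ and independent of everything else. Let $n_k$ be the number of other sample points within distance $d_k(x_I)$ of $x_I$. Let $S'$ be the set of points of $S$ farther than $2\upsilon$ from the boundary, and assume that it is nonempty.

**THEOREM 4.** *Let the sample be uniform. Suppose that a rule $d_k$ starts finitely many searches with probability 1 for each function $f_c(y)=\|y-c\|^2$ with $c$ interior to $S$. Then*

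$$\Pr\big(d_k(x_I)<\rho_k(x_I)\mid x_I\in S'\big)\to0\qquad\text{and}\qquad\liminf_{k\to\infty}E(n_k\mid x_I\in S')\ge2n+1.$$

*The same holds if the number of searches up to iteration $k$ is merely $o(k)$ in probability for each $f_c$.*

**PROOF.** Let $Z_k(c)$ be the number of sample points at distance at least $\upsilon$ from $c$ that pass the test for $f_c$ in iteration $k$. Each of them has been a starting point by the end of that iteration. Since $Z_k(c)\le K$, bounded convergence gives

$$\varepsilon_k:=\frac1K\int_SE\,Z_k(c)\,dc\to0.$$

Let $x\in S'$ be a sample point with $d_k(x)<\rho_k(x)$. Take $c=x-tu$ with $u\in U_k(x)$ and $\upsilon\le t\le2\upsilon$. Then $c$ is interior to $S$, and each sample point $y$ within distance $d_k(x)$ of $x$ satisfies

$$f_c(y)=\|y-x\|^2+2t\,u^T(y-x)+t^2\ge f_c(x).$$

So $x$ is counted in $Z_k(c)$. These centres $c$ form a set of measure $\kappa\,\omega_k(x)$, where $\kappa=m(B(0,2\upsilon))-m(B(0,\upsilon))$. The rule does not depend on $c$, so we may integrate over $c$ and sum over $x$. For every $\eta>0$ this yields

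$$\Pr\big(x_I\in S',\ d_k(x_I)<\rho_k(x_I)\big)\le\Pr\big(x_I\in S',\ \omega_k(x_I)<\eta\big)+\frac{\varepsilon_k}{\kappa\eta}.$$

By symmetry we may replace $I$ by 1 in the first term on the right. Let $k\to\infty$ and then $\eta\to0$. The first claim follows from (9) and bounded convergence.

For every $l$ we have $n_k\ge\min\{\nu_k(x_I),l\}$ unless $d_k(x_I)<\rho_k(x_I)$. By Theorem 3, the lower limit in the second claim is therefore at least $E\min\{1+T,l\}$. Let $l\to\infty$. □

The tail bounds in the proof of Theorem 3 are uniform on $S'$, so (5) attains the value $2n+1$ in Theorem 4. The first claim says more: a rule with the finiteness property can be smaller than (5) only at a vanishing fraction of the sample points in $S'$.

One may ask how much of this is due to the tolerance. For the rest of this section we drop (R), and assume only that $P$ finds an interior strict local minimum when started sufficiently close to it. In the *tolerance-free* method, $X^*$ contains only the interior local minima found. The condition $x\notin X^*_\upsilon$ is replaced by the condition that no point of $X^*$ lies within the critical distance of $x$. Call $f$ *nondegenerate* if its Hessian is nonsingular at every stationary point in $S$.

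**THEOREM 5.** *(a) For every positive sequence $\lambda_k\to\infty$ there is a rule with the following two properties. For every nondegenerate $f$ and every dense sample, the tolerance-free method starts finitely many searches and finds all interior local minima. For a uniform sample, $\Pr(n_k\le\lambda_k)\to1$.*

*(b) Let $n\ge2$ and let the sample be uniform. If the tolerance-free method with a given rule starts finitely many searches with probability 1 for every nondegenerate $f$, then $n_k\to\infty$ in probability.*

**PROOF.** (a) We may assume that $\lambda_k\le\sqrt k$. Define $t_k$ by $K\mu(t_k)=\lambda_k/2$, so that $t_k\to0$, and put

$$\eta(r)=\min\big\{\tfrac14,\ \sup\{\lambda_k^{-1/(2n)}:t_k\le2r\}\big\}.$$

This function is positive and nondecreasing, and it tends to 0 with $r$. Let $d_k(x)$ be the smallest $r$ of the form $2^{-j}D$ such that $B(x,r)\subset S$ and every ball of radius $\eta(r)r$ in $B(x,r)$ contains a sample point. Put $d_k(x)=\infty$ if there is no such $r$.

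Let the sample be uniform, let $x$ be interior, and let $k$ be large. Take $r=2^{-j}D$ in $(t_k/2,t_k]$. Then $\eta(r)\ge\lambda_k^{-1/(2n)}$, and (6) gives

$$\Pr(d_k(x)>t_k)\le4^n\lambda_k^{1/2}\exp(-4^{-n-1}\lambda_k^{1/2})\to0.$$

The number of other points in $B(x,t_k)$ is binomial with mean at most $\lambda_k/2$. Hence $\Pr(n_k\le\lambda_k)\to1$.

Now fix a nondegenerate $f$. We claim that there are $\varepsilon,r_*>0$ such that, whenever $r\le r_*$ and $B(x,r)\subset S$, one of the following holds:

- (i) $B(x,r)$ contains a ball of radius $\varepsilon r$ on which $f<f(x)$;
- (ii) $B(x,r)$ contains an interior local minimum.

Let $\xi\in(0,\frac14)$ be a small constant. Suppose first that no stationary point lies within distance $\xi r$ of $x$. By nondegeneracy and compactness, $\|\nabla f(x)\|\ge c\xi r$ for some $c=c(f)>0$. Put $t=r\min\{\frac12,c\xi/(4L)\}$. By (3), $f<f(x)$ on the ball of radius $t/2$ centred at $x-t\nabla f(x)/\|\nabla f(x)\|$. This gives (i).

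Otherwise there is an interior stationary point $\bar x$ within distance $\xi r$ of $x$. If it is a local minimum, (ii) holds. If not, its Hessian has a unit eigenvector $v$ with eigenvalue $-b<0$. On $B(\bar x+\frac12rv,\xi r)\subset B(x,r)$ we then have

$$f\le f(\bar x)-\tfrac18br^2+O(\xi r^2)+o(r^2),$$

whereas $f(x)\ge f(\bar x)-\frac12L\xi^2r^2$. There are finitely many stationary points, so (i) holds if $\xi$ and then $r_*$ are chosen small enough. This proves the claim.

Decrease $r_*$ so that $\eta(r_*)\le\varepsilon$ and $P$ finds each interior local minimum from within distance $r_*$. For a starting point $x$, apply the claim with $r=\min\{d_k(x),r_*\}$.

In case (ii), the minimum was not in $X^*$ before the search and is in $X^*$ after it. This happens at most $w$ times. In case (i), the ball of radius $\varepsilon r$ contains no sample point. By the definition of $d_k$, this is impossible if $r=d_k(x)$. So $r=r_*$, and for a dense sample this can occur in only finitely many iterations.

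Finally, an interior local minimum $x^*$ has a well of some radius $R=2^{-j}D$ with no other stationary point in $B(x^*,2R)$. For large $k$, a best sample point $x$ in $B(x^*,2R)$ lies in $B(x^*,R)$ and has $d_k(x)\le R$. It is therefore a starting point, unless $x^*$ is already known.

(b) Suppose that $\Pr(n_k\le l)\ge2\alpha>0$ for some $l$ and infinitely many $k$. Let $z'$ denote the first $n-1$ coordinates of a vector $z$, and $z^{(n)}$ the last. As before, $K\mu(h)=1$. For $\xi\in(0,1)$, call a sample point $x$ *regular* if its distance to the boundary is at least $2\xi$ and its $l+1$ nearest neighbours $y_j$ satisfy

$$\|y_j-x\|\le h/\xi,\qquad\|(y_j-x)'\|\ge4\xi h.$$

By (10), and because $n\ge2$, we can fix $\xi$ so that $x_I$ is regular with probability at least $1-\alpha$ for all large $k$. Call a regular point *exposed* if at most $l$ other points lie within its critical distance. For infinitely many $k$, the expected number of exposed points is at least $\alpha K$.

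Consider the functions

$$f_c(y)=\|z'\|^2-\xi^4(z^{(n)})^2+(z^{(n)})^4,\qquad z=y-c.$$

Each is nondegenerate, with a saddle point at $c$ and minima at $c\pm\xi^2e_n/\sqrt2$. Let $x$ be exposed, with $\|c-x\|\le\xi h$ and $h\le1$. Then

$$f_c(y_j)\ge(3\xi h)^2-\xi^4(2h/\xi)^2=5\xi^2h^2>2\xi^2h^2\ge f_c(x).$$

Also $d_k(x)\le h/\xi$, so for large $k$ the critical ball contains neither minimum. Hence $x$ has been a starting point for $f_c$ by the end of iteration $k$.

The balls $B(x,\xi h)$ around exposed points are disjoint, lie in $S$, and have relative measure $\xi^n/K$. Choose $c$ uniformly in $S$, independently of the sample and the rule. For infinitely many $k$, it lies in one of these balls with probability at least $\alpha\xi^n$. By Fatou's lemma, it does so infinitely often with probability at least $\alpha\xi^n$.

Since $h\to0$ and $c$ is almost surely not a sample point, there are then infinitely many different starting points. By Fubini's theorem, some fixed $f_c$ causes infinitely many searches with positive probability. This contradicts the hypothesis. □

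## 4. COMPUTER IMPLEMENTATION

We return to the rule (5). It has to be maintained for the whole sample, but the linear expected running time of the original method can be kept. We use cells as in [Bentley et al. 1980] and [Rinnooy Kan & Timmer 1985b]. Real arithmetic, rounding and logarithms have unit cost, and $n$, $N$ and $f$ are fixed. Function evaluations and local searches are not counted.

Let $S$ be a box. Divide the iterations into epochs $2^l\le k<2^{l+1}$. Within an epoch, put $K_0=2^lN$ and define $h$ by $K_0\mu(h)=1$.

*Step 1.* At the start of the epoch, cover $S$ by $O(K_0)$ cubic cells of side $h$. Store each sample point in its cell, and do the same with later points as they arrive.

*Step 2.* For each point $x$, at the start of the epoch or on arrival, find the first $r$ among $h,2h,4h,\dots$ such that $r\ge D$, or $Q(x,r\theta(r))\not\subset S$, or $\rho_k(x)\le r$. Call this value $R(x)$. Test $x$, and register it in all cells that meet $B(x,R(x))$.

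*Step 3.* After the new points of an iteration have been stored, repeat the test for the points registered in their cells.

In each of the three cases of Step 2, $\rho_k(x)$ is either infinite or at most $R(x)$ for the rest of the epoch. Only points in $B(x,R(x))$ can therefore affect the test, and the implementation is correct.

**THEOREM 6.** *If $S$ is a box, the sample is uniform and $\theta$ is given by (4), then the expected running time up to iteration $k$ is $O(k)$.*

**PROOF.** It suffices to show that a point $x=x_i$ costs $O(1)$ per epoch in expectation. Let $J(r)$ be the number of other points among the first $2K_0$ that lie in $B(x,r+\sqrt n\,h)$, and put $W(r)=(r/h)^n+J(r)$.

By Carathéodory's theorem, the test takes time polynomial in the number of points involved. So the cost charged to $x$, including all repeated tests, is $O(W(R(x))^A)$ for a constant $A=A(n)$. Given $x$, the variable $J(2^jh)$ is binomial with mean $O(2^{jn})$. By the Cauchy–Schwarz inequality, the expected cost is at most a constant times

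$$1+\sum_{j\ge0}2^{jnA}\Pr(R(x)>2^jh)^{1/2}. \tag{11}$$

Let $r=2^jh$, and let $\delta$ be the distance from $x$ to the boundary. If $R(x)>r$, then $\delta\ge r\theta(r)/\sqrt n$, and the critical distance of $x$ with respect to the first $K_0$ points exceeds $r$. If $\delta\ge r$, we apply Lemma 1 with radius $r$. The event $\delta<r$ has probability $O(r)$, and on it we apply Lemma 1 with radius $r\theta(r)/\sqrt n$. Since $\theta(r)\ge\theta(h)$, there are constants $C,c>0$ such that

$$\Pr(R(x)>2^jh)\le C\exp(-c\,2^{jn})+C\,2^jh\exp\big(-c\,2^{jn}\theta(h)^n\big).$$

Hence (11) is $O(1+h^{1/2}\theta(h)^{-nA-1})$, which is bounded by (4). □

## 5. CONCLUDING REMARKS

For a uniform sample, the logarithm in (2) can be removed by adapting the critical distance to the sample. With the usual tolerance, the smallest possible limiting mean number of neighbours, away from the boundary, is exactly $2n+1$. Finiteness itself needs only a dense sample. The sampling distribution may therefore be changed in the light of earlier results, a possibility raised at the end of [Rinnooy Kan & Timmer 1985b].

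These results have limits. The curse of dimensionality remains: the number of neighbours is linear in $n$, but the constants in Theorems 1, 2 and 6 grow at least exponentially with $n$. Minima on the boundary are not covered. The lower bounds apply to rules that choose the critical distance from the locations of the points, and not to rules that also use function values for this purpose. Finally, we have made no computational experiments, so the gain for moderate sample sizes remains to be measured.
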